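# Exact Unified Group Fairness in Expectation on Federated Learning with Hidden Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained by federated learning (FL) should be equally accurate for the existing clients, for protected groups, and for clients that join later. However, known finite-sample methods equalize accuracy only approximately, and most of them need the protected attribute. In this paper, we assume that every client, present or future, is an unknown mixture of $A$ unknown attribute distributions. The number $A$ is given, and the attribute is never observed. We first construct a learner whose accuracy, in expectation over the training sample, is *exactly* the same on all such mixtures, at every sample size. Then we show that exactly fair learners can approach the best fair accuracy when the clients' accuracy functionals have rank $A$, and can only match random guessing otherwise. We also determine the rate. For binary labels, a benchmark class of VC dimension $d\ge A$, and $N\ge A$ clients with $m\ge4$ records each, our excess error over the best fair benchmark is
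$$O\left(\sqrt{\frac{d}{Nm}\Big(\frac1{\sigma^2}+\frac1{m\sigma^4}\Big)}\right),$$
where $\sigma$ is a singular value measuring client heterogeneity. A matching worst-case lower bound holds even for learners that are only approximately fair.

## 1 Introduction

In federated learning (FL), many clients train one model without pooling their records (McMahan et al. 2017). The model may serve some people much better than others. Zhang et al. (2021) distinguish three levels at which this can happen: across the existing clients (**client-level fairness**), across the values of a sensitive attribute (**attribute-level fairness**), and across newly added clients (**agnostic distribution fairness**). They define each level by equality of accuracies and call the conjunction *unified group fairness*. Their method minimizes the worst risk over all client–attribute subgroups. It needs attribute labels, it bounds risks without equalizing them, and its fairness to new clients is supported by experiments.

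Equality appears to be too much to ask of a finite sample. Consider several banks whose customers come from the same demographic groups in different proportions, and suppose that no bank records the group. Every accuracy estimate is noisy, the groups are unseen, and a new bank may serve a group that is rare at all the others. This raises the question: *Can a learner guarantee **exactly** equal accuracy at all three levels, from finitely many records and without the attribute, and still be accurate?*

In this paper, we answer the question for clients that are mixtures of a known number of attribute distributions. The probability of a correct prediction is taken over both the training sample and the test record, as in conformal prediction. This is necessary, because only random guessing can be exactly fair for every realized sample. We also bound the unfairness of the realized model.

Two ideas drive the construction. First, a fair classifier solves a linear system with unknown coefficients. Multiplying the solution by the determinant of the system preserves fairness and yields a quantity with an unbiased estimator. Second, although this estimator can be far from a valid classifier, its average over suitable sample splits is nearly valid for *every* dataset. A small rescaling therefore suffices, and we avoid clipping, which would introduce bias.

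Our contributions in this mixture model are as follows. (i) We give an algorithm, Federated Determinantal Correction (FDC), whose expected accuracies have zero disparity at all three levels. (ii) We characterize the federations on which such a guarantee is compatible with learning. (iii) We bound the excess error and the realized unfairness of FDC, with as few as four records per client. (iv) For binary labels and VC dimension at least the number of attribute values, we prove a matching worst-case lower bound that also covers approximately fair learners. In this minimax sense, exactness costs only a constant factor in samples.

## 2 Related Work

**Fairness in Machine Learning.** Finite-sample guarantees for error-based criteria usually leave a tolerance of order $n^{-1/2}$ (Woodworth et al. 2017; Agarwal et al. 2018). This includes distribution-free post-processing, both with the attribute (Li, Zou, and Zhang 2023) and without it at prediction time (Hou and Zhang 2024). The closest exact guarantee we know is that of Chzhen and Schreuder (2022). They obtain demographic parity under the joint law of the sample and the test point, using the attribute in training and prediction. Pasteris, Hicks, and Mavroudis (2024) enforce exact statistical parity online, also with the attribute. Conformal methods equalize the coverage of prediction sets over observed groups (Gibbs, Cherian, and Candès 2025). We equalize the accuracy of single-label predictions over unobserved groups.

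**Federated Learning and Fairness.** Mohri, Sivek, and Suresh (2019) and Zhang et al. (2021) optimize the worst mixture of clients or subgroups. Papadaki et al. (2022) compare minimax fairness across clients and across demographic groups. Dwork, Hu, and Shao (2025) bound the error on most unseen domains. At the population level, parity across sufficiently different mixtures implies parity across their components. This fact underlies fair learning with noisy attributes (Lamy et al. 2019; Mozannar, Ohannessian, and Srebro 2020), and we use it too.

**Unbiased Estimation.** Bernoulli factories turn samples into exact probabilities (Keane and O'Brien 1994), and Dughmi et al. (2017) use them to satisfy incentive constraints exactly. Our problem is in that spirit, with a fixed sample size. We use the known fact that expectation commutes with the determinant of a sum of independent rank-one matrices, as in determinantal averaging (Dereziński and Mahoney 2019). Our virtual clients are split-sample instruments (Angrist and Krueger 1995). Our impossibility result resembles those for unbiased estimation near singularities (Hirano and Porter 2015).

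## 3 Problem Formulation

### 3.1 Preliminary on Federated Learning

A record is $z=(x,y)\in\mathcal X\times[L]$, with $L\ge2$ labels. A *classifier* is a measurable function $h\ge0$ with $\sum_yh(x,y)=1$. It predicts $y$ with probability $h(x,y)$, so its accuracy on a distribution $P$ is $Acc(P,h)=\mathbb E_Ph$.

There are $N$ clients. Client $i$ holds $m$ records drawn from $P_i$, and all $n=Nm$ records are independent. A *learner* maps these data, possibly at random, to one classifier $\hat h$. We write $\bar h=\mathbb E\hat h$, so that $Acc(P,\bar h)=\mathbb E\,Acc(P,\hat h)$.

The letters $c,C$ denote positive universal constants that may change between lines. Subscripted constants are fixed. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\sigma_A$ is the $A$-th largest singular value, and $\dagger$ denotes the pseudoinverse.

### 3.2 Exact Unified Group Fairness

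**Sensitive Variable.** The attribute takes $A$ values, where $2\le A\le N$. A *federation* consists of arbitrary distributions $Q_1,\dots,Q_A$ and a row-stochastic matrix $W\in\mathbb R^{N\times A}$, with
$$P_i=\sum_aW_{ia}Q_a .$$
The learner knows $A$. It does not know $W$, the $Q_a$, or the attribute of any record. A new client may have any distribution in the uncertainty set $\mathcal Q=\mathrm{conv}\{Q_1,\dots,Q_A\}$.

**Fairness Metric.** Following Zhang et al. (2021), let $Avg\_Acc(h)$ and $Disparity(h)$ be the mean and standard deviation of $Acc(P_1,h),\dots,Acc(P_N,h)$. To cover all three levels, define
$$Gap(h)=\max_{a,b}|Acc(Q_a,h)-Acc(Q_b,h)| .$$
This bounds the accuracy difference between any two existing clients, attribute groups, or new clients.

**Problem 1 (Exact Unified Group Fairness).** Call a learner *exactly fair* if $Gap(\bar h)=0$ for every federation. The task is to find an exactly fair learner whose accuracy is close to that of the best classifier with zero $Gap$.

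*Remark.* With $A=N$ and $W=I$, the model places no restriction on the clients. If attributes are observed, each client–attribute subgroup can be treated as a client. Then $\mathcal Q$ is the unified uncertainty set of Zhang et al. (2021).

## 4 Exactly Fair Federated Framework

In this section, we first determine when Problem 1 has a useful solution. We then give the identity behind our algorithm.

### 4.1 Characterization of Exact Fairness

The *rank* of a federation is the dimension of the span of the $N$ functions $h\mapsto Acc(P_i,h)$, defined on all classifiers. It is at most $A$.

**Theorem 1.**

1. *If a learner satisfies $Disparity(\bar h)=0$ for every federation, then it is exactly fair.*
2. *On a federation of rank less than $A$, every exactly fair learner has $\bar h\equiv1/L$.*
3. *Let $\mathcal X$ be a standard Borel space, and fix $N,A,L$. There are exactly fair learners, one for each $m$, such that on every federation of rank $A$ the expected accuracy converges, as $m\to\infty$, to $\sup\{Acc(Q_1,h):Gap(h)=0\}$. The supremum is over all classifiers.*

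The proof is in Appendix A. Part 1 shows that an exact client-level guarantee over the model already implies the other two levels. Parts 2 and 3 show that heterogeneity is what makes learning possible. They also show a limitation: an upper bound on the number of attribute values suffices for fairness, but overestimating that number forces chance-level accuracy.

### 4.2 Determinant-based Construction

Suppose there are two groups. Let $f_0=h_0-1/L$ be a centered classifier, and let $g$ be a direction in which it can be corrected. Write $r$ and $b$ for the differences between the group means of $f_0$ and of $g$. Then $f_0-(r/b)g$ is fair, but estimating the ratio introduces bias. The multiple $bf_0-rg$ is also fair, and it is linear in the unknowns. We can estimate it without bias and restore its scale with an independent estimate of $1/b$. An error in the scale does not affect fairness.

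The next lemma extends this idea to any number of hidden groups.

**Lemma 2.** *Let $z_t$ be finitely many independent records, each with a distribution in $\mathcal Q$. Fix vectors $u_t\in\mathbb R^A$, a vector $e\in\mathbb R^{A+1}$, and a bounded function $\xi$ from records to $\mathbb R^{A+1}$. Define*
$$F(z)=\det\begin{pmatrix}\sum_tu_t\,\xi(z_t)^\top\\ (\xi(z)-e)^\top\end{pmatrix}.$$
*Then $\mathbb E\,\mathbb E_{z\sim Q_a}F(z)$ does not depend on $a$.*

The proof is in Appendix B. The lemma needs no rank condition and no concentration.

### 4.3 Discussion: Fairness of the Realized Model

The expectation in Problem 1 cannot be removed. Fix any dataset, with pooled empirical distribution $\hat P$, and any records $z,z'$ with the same $x$. Let $Q_1=(\hat P+\delta_z)/2$, and let $Q_a=(\hat P+\delta_{z'})/2$ for $a\ge2$. The dataset has positive probability. A learner with $Gap(\hat h)=0$ almost surely must therefore output $\hat h(z)=\hat h(z')$ on it, which is random guessing.

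Exactness in expectation still controls repeated deployment. Suppose a model is retrained on fresh data in each of $T$ periods, while the federation changes arbitrarily between periods. For an exactly fair learner, the accuracy differences between two attribute groups are martingale differences in $[-1,1]$. By Azuma's inequality, with probability at least $1-p$, the time-averaged accuracies of all attribute groups agree within $\sqrt{2\log(A^2/p)/T}$. This holds however small each period's sample is.

## 5 Algorithm and Optimization

In this section, we present FDC and its guarantees. Besides $A$, the algorithm has two inputs.

- A class $\mathcal H$ of deterministic classifiers, which has VC dimension at most $d$ as a class of $\{0,1\}$-valued functions of $z$. We take it to be countable to avoid measurability issues.
- A feature map $\Phi$ into a separable Hilbert space, with $\|\Phi(z)\|\le1$ and $\sum_y\Phi(x,y)=0$. For labels $\pm1$, any embedding $\varphi$ into the unit ball gives $\Phi(x,y)=y\varphi(x)$.

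Put $e_0=(1,0)$, $\phi(z)=(0,\Phi(z))$ and $\psi=e_0+\phi$. Let $B$ be the matrix with rows $\mathbb E_{P_i}\psi^\top/\sqrt N$. It has rank at most $A$. Define the *heterogeneity* $\sigma$ and its effective value $\tau$ by
$$\sigma=\sigma_A(B),\qquad \tau=\frac{\sigma^2}{\sqrt{\sigma^2+1/m}} .\tag{1}$$
The algorithm knows neither quantity.

If $m<4$, FDC outputs the uniform classifier $1/L$. Otherwise each client forms four disjoint batches of $k=\lfloor m/4\rfloor$ records. Across clients, each batch has $\nu=Nk\ge n/7$ records. The constants $c_1,C_1$ below come from Lemma 5.

### 5.1 Construction of Virtual Clients

We first look for $A$ well-separated signed combinations of the clients. Let $B_1,B_2$ be the empirical versions of $B$ from batches 1 and 2, and set
$$K=\big[B_1B_1^\top(B_1B_1^\top+I/k)^{-1}\big]^{1/2}.$$
Let $V\in\mathbb R^{N\times A}$ hold the top $A$ left singular vectors of $KB_2$. Define
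$$U=KV,\qquad \hat\tau=\tfrac12\sigma_A(KB_2),\qquad \eta=\sqrt{A/\nu}\,/\hat\tau .$$
If $\hat\tau=0$ or $\eta>c_1$, FDC outputs $1/L$.

Otherwise, give each record $t$ of client $i$ the weight vector $u_t=U_i/(k\sqrt N)$, where $U_i^\top$ is row $i$ of $U$. Since $\|U\|\le1$, the weights in each batch satisfy
$$\sum_tu_tu_t^\top\preceq I/\nu,\qquad \sum_t\|u_t\|^2\le A/\nu .\tag{2}$$

### 5.2 Training the Base Model

On batch 3, define $\hat r(h,v)=\sum_tu_t(h(z_t)-v)$ and solve the concave problem
$$(h_0,v_0)\in\arg\max_{h\in\mathrm{conv}\mathcal H,\ v\in[0,1]}\Big\{v-\frac{2L}{\hat\tau}\|\hat r(h,v)\|\Big\}.\tag{3}$$
The maximum is attained because $\mathcal H$ has finitely many patterns on the batch. Put $f_0=h_0-1/L$.

### 5.3 Determinantal Correction

Fix a multiset $\mathcal S\subseteq\{\pm1\}^\nu$ whose uniformly random element has unbiased, $(2A+2)$-wise independent coordinates. Such multisets of size $n^{O(A)}$ exist (Alon, Babai, and Itai 1986). Each $s\in\mathcal S$ splits batch 4 into two parts, giving
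$$G_\pm=2\sum_{t:s_t=\pm1}u_t\psi(z_t)^\top,\qquad r_\pm=2\sum_{t:s_t=\pm1}u_t\,(h_0(z_t)-v_0).$$
Call $s$ *accepted* if $\sigma_A(G_-)\ge\hat\tau$. For accepted $s$, set $J=G_-^\dagger$, $w=Jr_-$ and
$$f_s(z)=\frac1{1+L\|w\|}\det\begin{pmatrix}G_+J&r_+\\ \phi(z)^\top J&f_0(z)\end{pmatrix}.\tag{4}$$
For other $s$, set $f_s=0$. With $\mathbb E_s$ denoting the average over $\mathcal S$, the output is
$$\hat h=\frac1L+\frac{\mathbb E_sf_s}{1+C_1L\eta}.\tag{5}$$

Expanding (4) along its last row shows that $\hat h-1/L$ is a multiple of $f_0$ plus a linear function of $\Phi$. Apart from (3), FDC performs $n^{O(A)}$ standard matrix operations.

### 5.4 Convergence Analysis

Our main result is the following.

**Theorem 3.** *FDC outputs a valid classifier on every dataset and is exactly fair. If $m\ge4$ and $\sigma>0$, then for every $h\in\mathrm{conv}\mathcal H$ and every $Q\in\mathcal Q$,*
$$\mathbb E\,Acc(Q,\hat h)\ \ge\ Avg\_Acc(h)-\frac{CL}{\tau}\left(Disparity(h)+\sqrt{\frac{d+A}{n}}\right).\tag{6}$$
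*Under the same conditions, the realized model satisfies*
$$\mathbb E\,Gap(\hat h)\le\frac{CL}{\tau}\sqrt{\frac An}.\tag{7}$$

The proof is in Appendix C. For a fair benchmark $h$, the $Disparity$ term vanishes. Neither bound involves the dimension of $\Phi$, and (7) does not involve $d$. The next theorem shows that (6) is sharp.

**Theorem 4.** *Let $L=2$, $2\le A\le\min\{N,d\}$, $m\ge1$ and $0<\sigma_0\le c/\sqrt A$. Define $\tau_0$ from $\sigma_0$ as in (1). There are a class $\mathcal H$ of VC dimension $d$ and a feature map $\Phi$ with the following property. For every learner, there is a federation with $\sigma\ge\sigma_0$ in which some $h\in\mathcal H$ has accuracy $2/3$ on every $Q_a$, but*
$$Gap(\bar h)+\Big(\frac23-\min_aAcc(Q_a,\bar h)\Big)\ \ge\ c\min\Big\{1,\frac1{\tau_0}\sqrt{\frac dn}\Big\}.$$

The proof is in Appendix D. Under these conditions and with $m\ge4$, the worst-case sample size for a small excess error $\varepsilon$ is of order
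$$\frac d{\varepsilon^2}\Big(\frac1{\sigma_0^2}+\frac1{m\sigma_0^4}\Big).$$
The order is the same whether $Gap(\bar h)$ must be zero or may be as large as $\varepsilon$.

## 6 Conclusion

In this paper, we studied federations whose clients mix a known number of hidden attribute distributions. Expected accuracy can be made exactly equal across existing clients, attribute groups and all new mixtures. This is compatible with learning precisely at full rank. For binary labels and $d\ge A$, the worst-case sample cost has the same order as that of approximate fairness. The guarantee does not cover new clients outside the uncertainty set, and we have not optimized constants or run experiments. Whether the correction can be computed in time polynomial in $A$ remains open.

## Appendix A: Proof of Theorem 1

When the federation changes, $\bar h$ changes at every point by at most the total variation distance between the laws of the data. We use this continuity in parts 1 and 2.

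**Part 1.** Let $\alpha=(Acc(Q_a,\bar h))_a$. Zero $Disparity$ means that $W\alpha=v\mathbf 1=W(v\mathbf 1)$ for some $v$. If $W$ has rank $A$, then $\alpha=v\mathbf 1$. Since $N\ge A$, such matrices are dense among the row-stochastic matrices. Continuity gives $Gap(\bar h)=0$ for all $W$.

**Part 2.** Fix records $z,z'$ with the same $x$. For $b\in[-1,1]^A$ and $t\in(0,1)$, define
$$Q_a^{t,b}=(1-t)Q_a+\tfrac t2\big((1+b_a)\delta_z+(1-b_a)\delta_{z'}\big).$$
Then
$$Acc(Q_a^{t,b},h)=(1-t)Acc(Q_a,h)+\tfrac t2(h(z)+h(z'))+\tfrac t2b_a(h(z)-h(z')).\tag{8}$$
Let $\bar h_t$ be the mean output on the federation $(Q^{t,b},W)$. Since the original rank is less than $A$, one of the following holds for some $b\ne0$.

*Case 1: $Wb=0$.* The perturbations by $b$ and by $0$ give the same clients, and hence the same mean output. Exact fairness for both implies that $b_a(\bar h_t(z)-\bar h_t(z'))$ is constant in $a$. The vector $b$ is not constant, because $W\mathbf 1=\mathbf 1$. Thus $\bar h_t(z)=\bar h_t(z')$.

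*Case 2: $\sum_ab_aAcc(Q_a,h)=0$ for all $h$.* Taking $h=1/L$ gives $\sum_ab_a=0$. Multiply (8), with $h=\bar h_t$, by $b_a$ and sum over $a$. Exact fairness gives $0=\frac t2\|b\|^2(\bar h_t(z)-\bar h_t(z'))$.

In both cases, letting $t\to0$ gives $\bar h(z)=\bar h(z')$. Hence $\bar h\equiv1/L$.

**Part 3.** We apply Theorem 3. Let $E_1,E_2,\dots$ enumerate a countable algebra generating the Borel sets. Define
$$\Phi(x,y)=\Big(2^{-j/2}\,\mathbb 1\{x\in E_j\}\,(\mathbb 1\{y=l\}-1/L)\Big)_{j\ge1,\ l\in[L]}.$$
This map is centered and has norm at most one.

Suppose $\sum_ib_i\mathbb E_{P_i}\psi=0$. Then $\sum_ib_i=0$. Moreover, the signed measures $\mu_l=\sum_ib_iP_i(\cdot\times\{l\})$ agree on the algebra, so they are all equal. Their common total mass is zero. It follows that $\sum_ib_iAcc(P_i,h)=0$ for every classifier $h$. The rank of $B$ is therefore at least the rank of the federation, and $\sigma>0$.

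Let $\mathcal H_m$ consist of the deterministic classifiers that are constant on the atoms generated by the first $\lfloor\frac12\log_2m\rfloor$ sets. Its VC dimension is at most $\sqrt m\log_2L$. Its convex hull contains every classifier that is constant on these atoms.

Given $h^*$ with zero $Gap$, let $h_m(\cdot,y)$ be the conditional expectation of $h^*(\cdot,y)$ on the atoms, under the $x$-marginal of $\frac1A\sum_aQ_a$. Martingale convergence gives $Acc(Q_a,h_m)\to Acc(Q_a,h^*)$ for all $a$. Thus $Disparity(h_m)\to0$, while $\tau\to\sigma$. By (6), the lower limit of the expected accuracy is at least $Acc(Q_1,h^*)$. The matching upper bound holds because $\bar h$ itself has zero $Gap$. ∎

## Appendix B: Proof of Lemma 2

The vector $\xi(z_t)$ enters the matrix through a rank-one term with a fixed left factor. The determinant is therefore affine in each $\xi(z_t)$ separately. By independence, its expectation is obtained by replacing every $\xi(z_t)$ by its mean.

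Let $\Xi\in\mathbb R^{A\times(A+1)}$ have rows $\xi_a^\top=\mathbb E_{Q_a}\xi^\top$. Each $\mathbb E\xi(z_t)^\top$ is a combination of these rows. So the mean of the upper block is $\Gamma\Xi$ for some $A\times A$ matrix $\Gamma$, and
$$\mathbb E\,\mathbb E_{Q_a}F=\det\Gamma\cdot\det\begin{pmatrix}\Xi\\(\xi_a-e)^\top\end{pmatrix}=-\det\Gamma\cdot\det\begin{pmatrix}\Xi\\e^\top\end{pmatrix}.$$
The last step uses that $\xi_a^\top$ is a row of $\Xi$. The result does not depend on $a$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Validity on Every Dataset

Define the plug-in correction by
$$g_s(z)=\frac{f_0(z)-\langle\phi(z),w\rangle}{1+L\|w\|}$$
for accepted $s$, and by $g_s=0$ otherwise. Since $-1/L\le f_0\le1$ and $\|\phi\|\le1$, we have $-1/L\le g_s\le1$.

**Lemma 5.** *There are universal constants $c_1,C_1$ such that every dataset with $\eta\le c_1$ satisfies $\mathbb E_s\|f_s-g_s\|_\infty\le C_1\eta$.*

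*Proof.* The data are fixed, and only $s$ varies. We may assume that some split is accepted. With sums over batch 4, write
$$\bar G=\sum_tu_t\psi(z_t)^\top,\quad \Delta=\sum_ts_tu_t\psi(z_t)^\top,\quad \Delta'=\sum_ts_tu_t(h_0(z_t)-v_0).$$
Then $G_\pm=\bar G\pm\Delta$ and $r_+=r_-+2\Delta'$.

*Step 1: reduction to two determinants.* For accepted $s$, we have $G_+J=I+Y_1$, where $Y_1=2\Delta J$. In (4), subtract from the last column the first $A$ columns multiplied by $r_-$. Absorb the prefactor into the last column. Then multiply the last row by $\hat\tau$ and the last column by $1/\hat\tau$. This gives
$$f_s(z)=\det\begin{pmatrix}I+Y_1&b\\p^\top&g_s(z)\end{pmatrix},\qquad b=\frac{2(\Delta'-\Delta w)}{\hat\tau(1+L\|w\|)},\quad p=\hat\tau J^\top\phi(z).$$
Here $\|p\|\le1$ and $\|b\|\le2(\|\Delta'\|+\|\Delta\|_F)/\hat\tau$. Put $Y_2=Y_1-bp^\top$. The identity $\det(M-bp^\top)=\det M-p^\top\mathrm{adj}(M)b$ yields
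$$f_s-g_s=(g_s-1)\big(\det(I+Y_1)-1\big)+\big(\det(I+Y_2)-1\big).\tag{9}$$

*Step 2: control of the traces.* Among the accepted matrices $G_-$, let $G_\circ$ be one closest to $\bar G$ in Frobenius norm. It does not depend on $s$, and $\|G_--G_\circ\|_F\le2\|\Delta\|_F$ for every accepted $s$.

Matrices $M,H$ of full row rank satisfy
$$M^\dagger-H^\dagger=M^\dagger(H-M)H^\dagger-(I-M^\dagger M)(H-M)^\top(HH^\top)^{-1}.$$
Hence $\|J-G_\circ^\dagger\|_F\le4\|\Delta\|_F/\hat\tau^2$. Define
$$R(s)=\frac{\|\Delta\|_F^2+\|\Delta'\|^2}{\hat\tau^2}+\big(\mathrm{tr}(\Delta G_\circ^\dagger)\big)^2 .$$
Splitting $\mathrm{tr}(\Delta J)=\mathrm{tr}(\Delta G_\circ^\dagger)+\mathrm{tr}(\Delta(J-G_\circ^\dagger))$ shows that both $Y=Y_1$ and $Y=Y_2$ satisfy
$$\|Y\|_F^2\le CR,\qquad|\mathrm{tr}\,Y|\le C(\sqrt R+R).$$

*Step 3: a polynomial bound.* If $R$ is below a small constant, then $\|Y\|_F\le1/2$. The power series of the logarithm gives
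$$|\log\det(I+Y)|\le|\mathrm{tr}\,Y|+\|Y\|_F^2\le C\sqrt R.$$
Otherwise, the AM–GM inequality for the squared singular values gives
$$\det(I+Y)^2\le\Big(1+\frac{2\,\mathrm{tr}\,Y+\|Y\|_F^2}{A}\Big)^A\le\Big(1+\frac{CR}A\Big)^A.$$
In both cases, (9) implies
$$\|f_s-g_s\|_\infty^2\le CR\,(1+CR/A)^A .\tag{10}$$
This also holds for rejected splits, where the left side is zero.

*Step 4: averaging.* The right side of (10) is a polynomial in $s$ of degree at most $2A+2$. Its average over $\mathcal S$ therefore equals its expectation under fully independent signs.

We can write $R=\|\sum_ts_tx_t\|^2$ for fixed Hilbert space vectors $x_t$. By (2) and $\|\psi\|^2\le2$, they satisfy $\sum_t\|x_t\|^2\le5\eta^2$. For independent signs, Khintchine's inequality gives $\mathbb ER^j\le j!\,(10\eta^2)^j$. The average of (10) is thus at most
$$C\,\mathbb E[Re^{CR}]\le C\sum_{j\ge0}(j+1)C^j(10\eta^2)^{j+1}\le C_1^2\eta^2$$
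when $c_1$ is small enough. Cauchy–Schwarz completes the proof. ∎

Lemma 5 gives $\mathbb E_sf_s\ge-(1+C_1L\eta)/L$, so $\hat h\ge0$. The last row in (4) sums to zero over $y$, so $\sum_y\hat h(x,y)=1$. Thus $\hat h$ is a classifier. We also obtain
$$\|\hat h-1/L-\mathbb E_sg_s\|_\infty\le CL\eta .\tag{11}$$

### C.2 Exact Fairness

Condition on batches 1–3. If the algorithm outputs $1/L$, there is nothing to prove. Otherwise, fix $s$ and also condition on the records with $s_t=-1$. This determines whether $s$ is accepted and, if it is, determines $J$ and $w$.

Apply Lemma 2 to the records with $s_t=+1$, with weights $2u_t$ and
$$\xi(z)=\big(J^\top\psi(z),\ h_0(z)-v_0\big),\qquad e=\big(J^\top e_0,\ 1/L-v_0\big).$$
The determinant in that lemma is the one in (4). So the conditional expectation of $\mathbb E_{Q_a}f_s$ does not depend on $a$. The denominator in (5) depends only on batches 1 and 2. Averaging over the conditioning and over $s$ gives $Gap(\bar h)=0$.

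### C.3 Quality of the Virtual Clients and the Base Model

From now on, $m\ge4$ and $\sigma>0$. Put $G=U^\top B$.

**Lemma 6.** *With probability at least $1-CA/(n\tau^2)$, we have $\hat\tau\ge\tau/30$ and $\sigma_A(G)\ge3\hat\tau/2$.*

*Proof.* The matrices $D_j=B_j-B$ have independent centered rows, each with second moment at most $1/\nu$. Hence, for any $M$ independent of $D_j$,
$$\mathbb E\|MD_j\|_F^2\le\mathbb E\|M\|_F^2/\nu .\tag{12}$$
Let $\Pi$ project onto the column space of $B$. By (12), $\|\Pi D_1\|\le\sigma/2$ except with probability $4A/(\nu\sigma^2)$.

The quantity $\|D_1\|_F^2$ is an average of $N$ independent terms. Each is the squared norm of a mean of $k$ independent, bounded, centered vectors. Each term has mean at most $1/k$ and second moment at most $C/k^2$. By Chebyshev's inequality, $\|D_1\|_F^2\le2/k+\sigma^2$ except with probability
$$\frac{C}{Nk^2(1/k+\sigma^2)^2}\le\frac C{\nu\sigma^2}.$$

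Assume both bounds hold. Take a unit vector $p$ in the column space of $B$, and put $q=B^\dagger p$, so that $\|q\|\le1/\sigma$. Then $p^\top B_1q\ge1/2$. Since $K^2=B_1(B_1^\top B_1+I/k)^{-1}B_1^\top$, Cauchy–Schwarz gives
$$\tfrac14\le\|Kp\|^2\big(\|B_1q\|^2+\|q\|^2/k\big)\le5\|Kp\|^2\Big(1+\frac1{k\sigma^2}\Big).$$
Using $k\ge m/7$, we conclude that $\sigma_A(KB)\ge\tau/12$.

Because $B$ has rank $A$, the Eckart–Young theorem gives, for every sample,
$$\|K\|_F^2\le A+k\sum_{j>A}\sigma_j(B_1)^2\le A+k\|D_1\|_F^2.$$
So $\mathbb E\|K\|_F^2\le A+1$. By (12), $\|KD_2\|\le\tau/60$ except with probability $CA/(n\tau^2)$.

When all three bounds hold, $2\hat\tau\ge\tau/12-\tau/60=\tau/15$. Finally,
$$\sigma_A(G)\ge\sigma_A(V^\top KB_2)-\|KD_2\|\ge2\hat\tau-\hat\tau/2 .\qquad∎$$

Define the population residual
$$r(h,v)=N^{-1/2}\sum_iU_i\,(Acc(P_i,h)-v).$$
Let $\zeta=\sup_{h\in\mathrm{conv}\mathcal H}\|\hat r(h,v)-r(h,v)\|$, which does not depend on $v$.

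**Lemma 7.** *Given batches 1 and 2, $\mathbb E\zeta\le C\sqrt{(d+A)/\nu}$.*

*Proof.* By convexity, it suffices to take the supremum over $\mathcal H$. For a unit vector $p\in\mathbb R^A$, put $\lambda_t=\langle p,u_t\rangle$ and
$$\zeta_p=\sup_{h\in\mathcal H}\sum_t\lambda_t\big(h(z_t)-\mathbb Eh(z_t)\big).$$
By (2), $\sum_t\lambda_t^2\le1/\nu$.

Under any probability measure, the $L^2$ covering number of $\mathcal H$ at radius $\epsilon\le1$ is at most $(C/\epsilon)^{Cd}$ (Haussler 1995). Apply this to the measure with weights proportional to $\lambda_t^2$. Symmetrization and Dudley's entropy integral give $\mathbb E\zeta_p\le C\sqrt{d/\nu}$.

By bounded differences, $\zeta_p-\mathbb E\zeta_p$ is sub-Gaussian with variance proxy at most $1/\nu$. Finally, $\zeta\le2\max_p\zeta_p$ over a $1/2$-net of the unit sphere with at most $5^A$ points. The sub-Gaussian maximal inequality gives the claim. ∎

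### C.4 Accuracy and Realized Gap

We may assume that $\sqrt{A/n}/\tau$ is below a small constant, since (6) and (7) are otherwise trivial. Condition on batches 1–3, and suppose the event of Lemma 6 holds. Then $\eta\le C\sqrt{A/n}/\tau\le c_1$.

Write $r=r(h_0,v_0)$, and draw $s$ uniformly from $\mathcal S$. Independence of the records, pairwise independence of the signs and (2) give
$$\mathbb E\|G_--G\|_F^2+\mathbb E\|r_--r\|^2\le CA/\nu .\tag{13}$$
Rejection requires $\|G_--G\|>\hat\tau/2$, so it has probability at most $C\eta^2$.

Let $\Psi$ have rows $\mathbb E_{Q_a}\psi^\top$, and let $\rho_a=Acc(Q_a,h_0)-v_0$. With $\Gamma=U^\top W/\sqrt N$, we have $G=\Gamma\Psi$ and $r=\Gamma\rho$. Since $G$ has rank $A$, the matrix $\Gamma$ is invertible and $\Gamma^{-1}=\Psi G^\dagger$. For accepted $s$, we have $G_-w=r_-$, and therefore
$$\rho-\Psi w=\Psi G^\dagger\big(r-r_-+(G_--G)w\big).\tag{14}$$
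Moreover,
$$\frac1L+\mathbb E_{Q_a}g_s=\alpha_s+\frac{(\rho-\Psi w)_a}{1+L\|w\|},\qquad \alpha_s:=\frac1L+\frac{v_0-1/L+\langle e_0,w\rangle}{1+L\|w\|}.$$
Set $\alpha_s=1/L$ for rejected $s$. The rows of $\Psi$ have norm at most $\sqrt2$, and $\|G^\dagger\|\le1/\hat\tau$. Combining (11), (13) and (14), we get
$$\mathbb E\max_a\big|Acc(Q_a,\hat h)-\mathbb E_s\alpha_s\big|\le CL\eta .\tag{15}$$
Since $\alpha_s$ does not depend on $a$, adding the failure probability in Lemma 6 proves (7).

For accepted $s$,
$$\alpha_s\ge v_0-(L+1)\|w\|\ge v_0-2L\|r_-\|/\hat\tau.$$
Together with (13), (15) and the bound on rejection, this gives
$$\mathbb E\,Acc(Q_a,\hat h)\ge v_0-\frac{2L}{\hat\tau}\big(\|\hat r(h_0,v_0)\|+\zeta\big)-CL\eta .$$
Now compare $(h_0,v_0)$ with $(h,Avg\_Acc(h))$ in (3). Since $\|U\|\le1$, we have $\|r(h,Avg\_Acc(h))\|\le Disparity(h)$. Hence
$$\mathbb E\,Acc(Q_a,\hat h)\ge Avg\_Acc(h)-\frac{2L}{\hat\tau}\big(Disparity(h)+2\zeta\big)-CL\eta .$$
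Average over batch 3 using Lemma 7, substitute $\hat\tau\ge\tau/30$, and subtract the failure probability in Lemma 6. This proves (6) for each $Q_a$, and hence for all $Q\in\mathcal Q$. ∎

## Appendix D: Proof of Theorem 4

Use labels $\pm1$ and write $f(x)=h(x,1)-h(x,-1)$. Then $Acc(P,h)=\frac12+\frac12\mathbb E_P[yf(x)]$.

**Attribute distributions.** Let $\mathcal X=\{x_1,\dots,x_A\}\cup[d]$. The class $\mathcal H$ predicts $+1$ on every $x_a$ and is unrestricted on $[d]$, so it has VC dimension $d$. Set $\Phi(x_a,y)=ye_a$ for orthonormal $e_1,\dots,e_A$, and set $\Phi=0$ on $[d]$.

Fix $\beta\in(0,1/4]$ and $\omega\in\{\pm1\}^d$. The first two attribute distributions, denoted $Q_+$ and $Q_-$, are as follows.

| $x$ | Probability | $\mathbb E_{Q_\pm}[y\mid x]$ |
|---|---|---|
| $x_1$ | $1/3$ | $1/2\pm1/4$ |
| $x_2$ | $1/3$ | $1/2\mp(1/4-\beta)$ |
| $j\in[d]$ | $1/(3d)$ | $\mp\beta\omega_j$ |

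For $a\ge3$, the distribution $Q_a$ has $x=x_a$ and $\mathbb Ey=1/3$. The member of $\mathcal H$ with $f(j)=\omega_j$ has accuracy $2/3$ on all $A$ distributions.

**Clients.** Assign $\lceil N/(4A)\rceil$ clients to each $Q_a$ with $a\ge3$. Arrange the other clients in $M$ pairs, and give a possible leftover client the distribution $\bar P=(Q_++Q_-)/2$. We always have $M\ge N/(4A)$, and $M\ge N/4$ when $N>4A$.

Each pair has a sign $\chi$, and its two clients have distributions
$$\bar P\pm\chi\theta\,(Q_+-Q_-)/2,\qquad\theta=C_2\sigma_0\sqrt{N/M}.$$
For $\theta\le1$ and $p=\sum_{a\ge1}p_ae_a$,
$$\|Bp\|^2\ge\frac{2M}N\left[\frac{(p_1+p_2)^2}{36}+\theta^2\,\frac{(p_1-(1-4\beta)p_2)^2}{144}\right]+\frac1{36A}\sum_{a\ge3}p_a^2 .$$
The bracket is at least $c\theta^2(p_1^2+p_2^2)$, uniformly in $\beta$. Choose $C_2$ large, and then choose the constant in $\sigma_0\le c/\sqrt A$ small. Then $\theta\le1$ and $\sigma\ge\sigma_0$ for all choices of signs.

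**Information bound.** Draw $\omega$ and the pair signs independently and uniformly. Only the paired clients depend on $\omega$. The distribution $\bar P$ does not depend on $\omega$, and $dQ_\pm/d\bar P=1\pm g_\omega$, where $|g_\omega|\le1/2$ and $\mathbb E_{\bar P}g_\omega=0$.

Let $\omega,\omega'$ differ in one coordinate. In $L^2(\bar P)$,
$$\|g_\omega\|=\|g_{\omega'}\|,\qquad\|g_\omega-g_{\omega'}\|^2=\frac{4\beta^2}{3d}.$$
We bound the KL divergence between the corresponding laws of one pair's data in two ways. If $\chi$ is revealed, each record contributes $\chi^2$-divergence at most $2\theta^2\|g_\omega-g_{\omega'}\|^2$. So the KL divergence is at most $Cm\theta^2\beta^2/d$.

Now suppose $m\theta^2\le1$. Relative to $\bar P^{2m}$, the pair's data have density
$$\pi_\omega=\frac12\sum_{\chi=\pm1}\prod_{t=1}^{2m}\big(1+\chi\epsilon_t\theta g_\omega(z_t)\big),$$
where $\epsilon_t=\pm1$ indicates the client. By AM–GM, $\pi_\omega\ge(1-\theta^2/4)^m\ge3/4$. Also,
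$$\langle\pi_\omega,\pi_{\omega'}\rangle=\Lambda\big(\theta^2\langle g_\omega,g_{\omega'}\rangle\big),\qquad\Lambda(x)=\tfrac12\big[(1+x)^{2m}+(1-x)^{2m}\big].$$
For $|x|\le\theta^2/4$, we have $|\Lambda'(x)|\le2m\sinh(2m|x|)\le Cm^2\theta^2$. The mean value theorem then bounds the KL divergence by
$$\tfrac43\|\pi_\omega-\pi_{\omega'}\|^2\le Cm^2\theta^4\beta^2/d.$$

Summing over the pairs, the divergence between the laws of all the data is at most
$$\frac{C\beta^2}d\,M\min\{m\theta^2,m^2\theta^4\}\le C\beta^2\Big(1+\frac{n\tau_0^2}d\Big).$$
To verify the last inequality, note that $\min\{\sigma_0^2,m\sigma_0^4\}\le2\tau_0^2$.

- If $N>4A$, then $\theta\le C\sigma_0$, and the inequality follows.
- If $N\le4A$, use $Mm\theta^2=C_2^2n\sigma_0^2$. When $m\sigma_0^2\ge1$, we have $n\sigma_0^2\le2n\tau_0^2$. Otherwise, $n\sigma_0^2\le N\le4d$.

Take $\beta=c\min\{1,\sqrt{d/n}/\tau_0\}$ with $c$ small. By Pinsker's inequality, flipping one coordinate of $\omega$ changes the law of the data by at most $1/2$ in total variation. Therefore the output $\hat f$ of any learner satisfies $\mathbb E[\omega_j\hat f(j)]\le1/2$ for every $j$.

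**Reduction to fairness and accuracy.** For any classifier, write $\alpha_\pm=Acc(Q_\pm,h)$. Direct calculation gives
$$\frac23-\frac{\alpha_++\alpha_-}2=\frac{2-f(x_1)-f(x_2)}{12},$$
$$3(\alpha_+-\alpha_-)=\beta\Big(1-\frac1d\sum_j\omega_jf(j)\Big)-\frac{1-f(x_1)}4+\Big(\frac14-\beta\Big)(1-f(x_2)).$$
Since $f\le1$ and $\beta\le1/4$,
$$(\alpha_+-\alpha_-)+\Big(\frac23-\frac{\alpha_++\alpha_-}2\Big)\ge\frac\beta3\Big(1-\frac1d\sum_j\omega_jf(j)\Big).$$
Apply this to $\hat h$ and take expectations over the data and the random federation. The right side has mean at least $\beta/6$. So for some fixed federation, the left side evaluated at $\bar h$ is at least $\beta/6$. That left side is at most $Gap(\bar h)+\frac23-\min_aAcc(Q_a,\bar h)$, which proves the theorem. ∎
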